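# Sample Complexity Bounds for Learning under Property Attacks: A Dichotomy via Information Leakage Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Information leakage analysis shows that noisy algorithms such as Stochastic Gradient Langevin Dynamics (SGLD) hide individual training examples. A property attack has a different target, the prevalence of a subgroup in the training population. We determine when an accurate learner can resist such attacks without being told the subgroup.

For binary classification, the smallest achievable attack advantage with $n$ samples is of order exactly $1/\log n$ if the hypothesis class has finite Littlestone dimension. Otherwise it does not tend to zero. Populations can therefore be hidden for precisely the classes that are learnable with differential privacy, but the price can be exponentially higher. For classes of size $2^d$, advantage $\epsilon$ costs $\exp(\Theta(d/\epsilon))$ samples in the worst case, and Gibbs sampling on the logarithm of the excess risk attains this bound. We also give one black-box attack that defeats every accurate learner for a class of VC dimension $v$, unless the learner uses $\exp(\Omega(\sqrt v))$ samples.

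## 1 Introduction

A trained model can reveal information about the individuals in its training set and about the population they came from. The first kind of leakage is closely tied to generalization. Wu et al. (2021) bound the Rényi divergence between the outputs of SGLD on adjacent datasets by a quantity of order $1/n^2$, and derive both stability-based and information-based generalization bounds from it. They also report an experiment in which SGLD lowers the accuracy of a property attack (Melis et al. 2019) from 0.777 to 0.686. Their theory does not cover this observation.

Can noise, or any other change to a learning algorithm, provably defeat property attacks? Differential privacy alone does not (Ateniese et al. 2015; Salem et al. 2023). Resampling can protect a subgroup that is specified in advance (Suri et al. 2023). But a learner usually does not know which subgroup interests the attacker, and membership in it need not be recorded in the data. To our knowledge, it was not known whether a general defense exists.

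In this paper, we answer this question in the distribution inference game of Suri and Evans (2022). The attacker must distinguish two populations that differ only in the prevalence of a subgroup, whose log-odds change by at most $\eta$. The optimal predictor is the same for both. We obtain three results.

1. **An attack on every learner (Theorem 1).** Suppose the class has VC dimension $v$ and $\log(2+n/v)\ll\eta\sqrt v$. On a suitable long-tailed population, comparing the model's accuracy inside and outside a random subgroup identifies the population with high probability. The threshold $\eta\sqrt v$ is sharp.
2. **A dichotomy (Theorem 4).** The optimal attack advantage is $\Theta(\eta/\log n)$ when the Littlestone dimension is finite and $\Theta(\eta)$ when it is infinite. In the second case every learner leaks almost as much as publishing one raw example.
3. **The price for finite classes (Theorems 2 and 5).** Gibbs sampling on the logarithm of the excess risk has advantage $O(\eta\log|\mathcal H|/\log n)$. For parities and large $n$, no learner does better.

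## 2 Theoretical Framework

### 2.1 Preliminaries

Let $\mathcal X$ be countable. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least three elements and finite VC dimension $v$. A *population* is a distribution $D$ on $\mathcal X\times\{0,1\}$, and $L_D(f)$ is the zero-one risk of a predictor $f$. We call $D$ *admissible* if some $h^*\in\mathcal H$ is Bayes optimal, and *realizable* if also $L_D(h^*)=0$.

The excess risk is $R_D(f)=L_D(f)-\inf_{\mathcal H}L_D$. Its empirical version on a sample $S$ is $R_S$. For admissible $D$,

$$R_D(f)=\nu_D\{x:f(x)\ne h^*(x)\},\qquad \nu_D(x)=|D(x,1)-D(x,0)|.\tag{1}$$

A *learner* $\mathcal A$ is any randomized map from $n$ labeled examples to a predictor, which need not lie in $\mathcal H$. We write $P_D$ for the law of $\mathcal A(S)$ when $S\sim D^n$. The learner is *$\alpha$-accurate* if $\mathbb E_{f\sim P_D}R_D(f)\le\alpha$ for every admissible $D$.

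**Definition 1 (Property leakage).** For a subgroup $G\subseteq\mathcal X$ and $t\in\mathbb R$, let $D^{G,t}(x,y)\propto e^{t\mathbf 1_G(x)}D(x,y)$. Define

$$\operatorname{Leak}_\eta(\mathcal A)=\sup\big\{\operatorname{TV}(P_D,P_{D^{G,t}}): D\text{ admissible},\ G\subseteq\mathcal X,\ |t|\le\eta\big\}.$$

The shift adds $t$ to the log-odds of $G$. It preserves the distributions inside and outside $G$, the law of the label given the input, and admissibility. The total variation distance is the advantage of the best attacker who sees the predictor. All our lower bounds use realizable populations only.

The *Littlestone dimension* $\operatorname{Ldim}(V)$ of a class $V$ is the largest depth of a complete binary tree, with internal nodes labeled by inputs, whose every root-to-leaf labeling is realized by $V$ (Littlestone 1988). We set $\operatorname{Ldim}(\emptyset)=-1$. We have $v\le\operatorname{Ldim}(\mathcal H)$. If the subclasses $\{h\in V:h(x)=0\}$ and $\{h\in V:h(x)=1\}$ both have dimension at least $r\ge0$, then $V$ has dimension at least $r+1$.

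We use three published facts.

- **(F1)** $\mathbb E\sup_{h\in\mathcal H}|L_S(h)-L_D(h)|\le C\sqrt{v/n}$ (Vershynin 2018, Section 8.3).
- **(F2)** There is an absolute integer $C_0$ such that, for every probability measure and every set family of VC dimension $v$, some set of at most $C_0v$ points meets every member of mass above $1/2$ (Haussler and Welzl 1987).
- **(F3)** If $\operatorname{Ldim}(\mathcal H)=\infty$, then for every $N$ there are $x_1,\dots,x_N$ and $h_1,\dots,h_N\in\mathcal H$ with $h_j(x_i)=\mathbf 1\{i\ge j\}$. This is due to Shelah and Hodges; see Alon et al. (2022).

Throughout, $0<\alpha\le1/100$, $0<\eta\le1$ and $\Lambda=\log(2+n/v)$. The letters $c,C$ denote positive absolute constants.

### 2.2 Property Leakage Analysis

Small individual leakage implies generalization to new samples. In the same way, small property leakage implies generalization to shifted populations.

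**Lemma 1 (Composability).** For admissible $D$ and all $G,t$,

$$\operatorname{TV}(P_D,P_{D^{G,t}})\le\lceil |t|/\eta\rceil\operatorname{Leak}_\eta(\mathcal A).$$

Hence an $\alpha$-accurate learner trained on $D$ has expected excess risk at most $\alpha+\lceil |t|/\eta\rceil\operatorname{Leak}_\eta(\mathcal A)$ on $D^{G,t}$.

**Proof:** Split the shift into equal parts and use the triangle inequality. The second claim follows because excess risks lie in $[0,1]$. ∎

A learner cannot generalize to inputs that it almost never sees. This gives a first lower bound.

**Lemma 2.** Every $\alpha$-accurate learner has $\operatorname{Leak}_\eta(\mathcal A)\ge\eta/(8\log 4n)$.

**Proof:** Since $|\mathcal H|\ge3$, some $h,h'\in\mathcal H$ agree at a point $x_0$ and differ at a point $x_1$. Let $D_p$ and $D'_p$ put mass $p$ on $x_1$ and $1-p$ on $x_0$, with labels from $h$ and $h'$ respectively.

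Accuracy gives $\operatorname{TV}(P_{D_p},P_{D'_p})\ge1-4\alpha$ at $p=1/2$. At $p=1/(4n)$ this distance is at most the probability of sampling $x_1$, hence at most $1/4$. The two values of $p$ differ by a shift of size less than $\log4n$. Lemma 1 gives

$$2\lceil\log(4n)/\eta\rceil\operatorname{Leak}_\eta(\mathcal A)\ge 3/4-4\alpha\ge1/2.\qquad∎$$

The next theorem accumulates this effect over many inputs. Let $x_1,\dots,x_v$ be shattered by $\mathcal H$, with labels $y_i$. Put $\sigma_i=1$ if $f(x_i)=y_i$ and $\sigma_i=-1$ otherwise. The *accuracy test* declares that $G$ has the higher prevalence when

$$T=\sum_{x_i\in G}\sigma_i-\sum_{x_i\notin G}\sigma_i>0.$$

**Theorem 1.** There is a random pair of realizable populations $D_-$ and $D_+=D_-^{G,\eta}$ on these points with the following properties. The law of the pair does not depend on the learner, and $G$ is a uniformly random subset. For every $\alpha$-accurate learner, under either population, the accuracy test errs with probability at most $24\alpha+5e^{-c\eta^2v/\Lambda^2}$, averaged over the pair. Consequently,

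$$\operatorname{Leak}_\eta(\mathcal A)\ge1-48\alpha-10\exp(-c\eta^2v/\Lambda^2).$$

**Proof:** Put $s=\eta/4$, $B=40\Lambda$ and $\mu=sv/B$. Independently for each $i$, draw a uniform label $y_i$, a uniform sign $g_i$, and a number $a_i$ with density

$$\rho(a)=B^{-1}\exp\big(-2\operatorname{dist}(a,[1-B,0])\big).$$

Let $G=\{x_i:g_i=1\}$ and $D_\pm(x_i,y_i)\propto e^{a_i\pm sg_i}$. Then $D_+=D_-^{G,\eta}$ and $T=\sum_i g_i\sigma_i$. By the symmetry $g\mapsto-g$, it suffices to bound $\Pr(T\le0)$ when the learner is trained on $D_+$.

Write $b_i=a_i+sg_i$ and $Z=\sum_i e^{b_i}$. The population $D_+$ is a function of $(b,y)$. Given $(b,y,S,f)$, the signs $g_i$ are therefore independent, with means $m(b_i)$, where

$$m(b)=\frac{\rho(b-s)-\rho(b+s)}{\rho(b-s)+\rho(b+s)}.$$

Since $\log\rho$ is 2-Lipschitz, $|m|\le2s$. Write $m=m_+-m_-$ for the positive and negative parts. Then $m_+$ vanishes unless $b>-s$, and $m_-$ vanishes unless $b<1-B+s$. Call points of the latter kind *rare*. The conditional mean of $T$ is

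$$U=\sum_i m_+(b_i)-2\sum_{i:\sigma_i=-1}m_+(b_i)-\sum_i\sigma_im_-(b_i).$$

We bound the three sums.

*First sum.* We have

$$\mathbb E\,m_+(b_i)=\frac12\int_{-s}^\infty\big(\rho(b-s)-\rho(b+s)\big)\,db=\frac12\int_{-2s}^0\rho=\frac sB.$$

By Hoeffding's inequality, the sum is at least $0.9\mu$ except with probability $e^{-v/(200B^2)}$.

*Second sum.* If $m_+(b_i)>0$, then $1\le e^sZD_+(x_i,y_i)$. So the sum is at most $2se^sZL_{D_+}(f)$. Also $\mathbb EZ\le2v\cosh(s)/B$. Applying accuracy conditionally on $(b,y)$ bounds the expectation of the sum by $4e^s\cosh(s)\alpha\mu\le6\alpha\mu$. Thus the sum is at most $\mu/4$ except with probability $24\alpha$.

*Third sum.* We have

$$\Pr(b_i\ge0)=\frac{e^{-2s}+1+2s}{4B}\ge\frac1{2B}.$$

A Chernoff bound gives $Z\ge v/(4B)$ except with probability $e^{-v/(16B)}$. On this event the rare points have total mass at most $4Be^{2-B}$, which is at most $v/(600Bn)$ by the choice of $B$. Hence at most $v/(100B)$ examples are rare, except with probability $2^{-v/(100B)}$. The sampled rare points then contribute at most $\mu/50$.

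Given $(b,S,f)$, the $\sigma_i$ of unsampled points are independent uniform signs, because their labels are. These points contribute at most $\mu/10$ except with probability $e^{-v/(800B^2)}$.

Outside these exceptional events, $U\ge(0.9-0.5-0.02-0.1)\mu\ge\mu/4$. Hoeffding's inequality for the signs $g_i$ then bounds the conditional probability of $T\le0$ by $e^{-\mu^2/(32v)}=e^{-s^2v/(32B^2)}$. Adding the six failure probabilities proves the error bound. Some pair in the support achieves at least the average advantage, which gives the leakage bound. ∎

The leaked subgroup is not a small one. As $v/\Lambda\to\infty$, the largest weight $e^{a_i}$ is $O(\sqrt{v/B})$ in probability, while the total weight is of order $v/B$. So $G$ has prevalence $1/2\pm O(\eta)+o(1)$ in both populations.

### 2.3 Stability-based Theory

We now construct learners whose leakage vanishes. By (1), a shift multiplies every excess risk by a factor in $[e^{-\eta},e^\eta]$. This suggests working with logarithms. For $n\ge2v$, put

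$$\tau=(v/n)^{1/4},\qquad \varphi_S(h)=\log(R_S(h)+\tau),\qquad\varphi_D(h)=\log(R_D(h)+\tau).$$

Then $\log(1/\tau)\ge\Lambda/8$, and (F1) gives

$$\mathbb E\sup_{h\in\mathcal H}|R_S(h)-R_D(h)|\le C\tau^2.\tag{2}$$

A *rule* $\mathcal M$ maps bounded functions $\varphi:\mathcal H\to\mathbb R$ to distributions on predictors. It is *$\kappa$-stable* if $\operatorname{TV}(\mathcal M(\varphi),\mathcal M(\varphi'))\le\kappa\|\varphi-\varphi'\|_\infty$ for all $\varphi,\varphi'$.

**Lemma 3.** If $\mathcal M$ is $\kappa$-stable, the learner that samples from $\mathcal M(\varphi_S)$ has leakage at most $\kappa(\eta+C\tau)$.

**Proof:** By (2), $\mathbb E\|\varphi_S-\varphi_D\|_\infty\le C\tau$. So $P_D$ is within $C\kappa\tau$ of $\mathcal M(\varphi_D)$. The same holds for $D'=D^{G,t}$, and (1) gives $\|\varphi_D-\varphi_{D'}\|_\infty\le\eta$ for $|t|\le\eta$. ∎

For an infinite class, a stable rule needs a short list of candidates that changes slowly with $\varphi$. For $V\subseteq\mathcal H$, a predictor $f$ and $I\subseteq\mathcal X$, write $V[f,I]=\{h\in V:h=f\text{ on }I\}$.

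**Definition 2 (Support).** A predictor $f$ is *$(r,k)$-supported* by $V$ if $\operatorname{Ldim}(V[f,I])\ge r$ whenever $|I|\le k$.

Support is preserved when $V$ grows and when $r$ or $k$ decreases. The next two lemmas show that supported predictors are accurate, and that those with the largest $r$ are few.

**Lemma 4.** If $f$ is $(0,C_0v)$-supported by $V$, then $R_D(f)\le2\sup_{h\in V}R_D(h)$ for every admissible $D$.

**Proof:** Assume $R_D(f)>0$, and let $\nu$ be $\nu_D$ restricted to $\{f\ne h^*\}$ and normalized. The sets $\{h\ne f\}$, $h\in\mathcal H$, form a family of VC dimension $v$. Let $I$ be given by (F2) for this family and $\nu$. Some $h\in V$ agrees with $f$ on $I$, so $\nu\{h\ne f\}\le1/2$. By (1), $R_D(h)\ge R_D(f)/2$. ∎

**Lemma 5.** Let $\operatorname{Ldim}(V)\le d$, $r\ge0$ and $k\ge1$. If no predictor is $(r+1,k)$-supported by $V$, then at most $(k+1)^d$ predictors are $(r,k+d)$-supported by $V$.

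**Proof:** A class of dimension at most $r$ can $(r,1)$-support at most one predictor. Indeed, a point where two such predictors differ would split the class into two parts of dimension at least $r$.

We show by induction on $j$ that any $W\subseteq V$ of dimension at most $r+j$ can $(r,k+j)$-support at most $(k+1)^j$ predictors. The case $j=0$ follows from the first paragraph.

Let $j\ge1$. For every $x$, choose $f_0(x)$ so that $W_x=\{h\in W:h(x)\ne f_0(x)\}$ has dimension at most $r+j-1$. Since $f_0$ is not $(r+1,k)$-supported by $W$, there is a set $I$ with $|I|\le k$ and $\operatorname{Ldim}(W[f_0,I])\le r$.

Let $f$ be $(r,k+j)$-supported by $W$. If $f=f_0$ on $I$, then $f$ is $(r,1)$-supported by $W[f_0,I]$, and there is at most one such $f$. Otherwise $f$ is $(r,k+j-1)$-supported by $W_x$ for some $x\in I$. The total count is at most $1+k(k+1)^{j-1}\le(k+1)^j$. Take $W=V$ and $j=d$. ∎

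To select from a list, we use the power mechanism of Epasto et al. (2020).

**Lemma 6.** Let $u,u'$ be $[0,1]$-valued functions, each with maximum 1 and at most $N$ nonzero entries. Let $p\ge\max\{2,\log N\}$. The distributions proportional to $u^p$ and $u'^p$ are within $2ep\|u-u'\|_\infty$ in total variation.

**Proof:** Let $Z=\sum u^p$ and $Z'=\sum u'^p$, with $Z\ge Z'\ge1$. Hölder's inequality gives $\sum u^{p-1}\le N^{1/p}Z^{1-1/p}\le eZ$, and likewise $\sum u'^{p-1}\le eZ$. The distance is at most

$$\frac1Z\sum|u^p-u'^p|\le\frac{p\|u-u'\|_\infty}{Z}\sum\big(u^{p-1}+u'^{p-1}\big)\le 2ep\|u-u'\|_\infty.\qquad∎$$

**Theorem 2.** Let $n\ge Cv(\alpha^{-8}+\eta^{-4})$. In each of the following cases there is an $\alpha$-accurate learner with $\operatorname{Leak}_\eta(\mathcal A)\le C\Gamma\eta/\Lambda$.

- **(a)** $\operatorname{Ldim}(\mathcal H)=d<\infty$, with $\Gamma=d^2\log(2d)$.
- **(b)** $\mathcal H$ is finite, with $\Gamma=\log(2|\mathcal H|/\alpha)$.
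- **(c)** $\mathcal H$ consists of all functions on $v$ points, with $\Gamma=\sqrt v$.

**Proof of (a):** Put

$$\Delta=\frac{\log(1/\tau)}{2(d+1)},\qquad k_r=C_0v+d(d+1-r)\quad(0\le r\le d+1).$$

Given $\varphi$, let $V_t=\{h\in\mathcal H:\varphi(h)\le t\}$. For every predictor $f$, with $\inf\emptyset=\infty$, define

$$t_r(f)=\inf\{t:f\text{ is }(r,k_r)\text{-supported by }V_t\},\qquad q(f)=\min_{0\le r\le d}\big(t_r(f)-r\Delta\big).$$

Let $q^*=\inf_fq(f)$. Each $h\in\mathcal H$ has $t_0(h)\le\varphi(h)$, so $\inf\varphi-d\Delta\le q^*\le\inf\varphi$. Set

$$u(f)=\max\Big\{0,\ 1-\frac{q(f)-q^*}{\Delta}\Big\}.$$

*The list is short.* If $u(f)>0$, then $f$ is $(r,k_r)$-supported by $V_t$ for some $r\le d$ and some

$$t<q^*+(r+1)\Delta.\tag{3}$$

For such $t$, no predictor is $(r+1,k_{r+1})$-supported by $V_t$. For $r=d$ this follows from the dimension bound, and for $r<d$ such a predictor would have $q<q^*$. Since $k_r=k_{r+1}+d$, Lemma 5 shows that at most $(k_0+1)^d$ predictors are $(r,k_r)$-supported by $V_t$. These sets increase with $t$, so their union over (3) obeys the same bound.

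Hence $u$ has at most $N=(d+1)(k_0+1)^d$ nonzero entries. Its supremum 1 is therefore attained. Let $\mathcal M(\varphi)$ be proportional to $u^p$, where $p=\lceil\log N\rceil$. Note that $2\le p\le Cd\log(2d)$.

*The rule is stable.* Suppose $\|\varphi-\varphi'\|_\infty\le\zeta$. Then $V_t\subseteq V'_{t+\zeta}$ and $V'_t\subseteq V_{t+\zeta}$. So each $t_r(f)$ either stays infinite or moves by at most $\zeta$, and $\|u-u'\|_\infty\le2\zeta/\Delta$. By Lemma 6 the rule is $(4ep/\Delta)$-stable. Lemma 3 and $\tau\le\eta$ give the leakage bound.

*The learner is accurate.* For $\varphi=\varphi_S$ we have $q^*\le\log\tau$. So (3) gives $t<\frac12\log\tau$, and every $h\in V_t$ has $R_S(h)\le\sqrt\tau$. Lemma 4 and (2) give $\mathbb ER_D(f)\le2\sqrt\tau+C\tau^2\le\alpha$.

**Proof of (b):** Use the Gibbs rule $\mathcal M(\varphi)(h)\propto e^{-\beta\varphi(h)}$. The learner then outputs $h$ with probability proportional to

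$$(R_S(h)+\tau)^{-\beta},\qquad\beta=\frac{2\log(2|\mathcal H|/\alpha)}{\log(1/\tau)}.\tag{4}$$

Along the segment from $\varphi$ to $\varphi+\delta$, the distribution moves in total variation at speed $\frac\beta2\mathbb E|\delta-\mathbb E\delta|\le\frac\beta2\|\delta\|_\infty$. So Lemma 3 applies with $\kappa=\beta/2$.

The probability of outputting $h$ with $R_S(h)>\sqrt\tau$ is at most $|\mathcal H|\tau^{\beta/2}=\alpha/2$. By (2), the expected excess risk is at most $\alpha/2+\sqrt\tau+C\tau^2\le\alpha$.

**Proof of (c):** Let $\delta_i=D(x_i,1)-D(x_i,0)$, with empirical version $\hat\delta_i$. Then $\sum_i\mathbb E(\hat\delta_i-\delta_i)^2\le1/n$. Let $\psi(z)$ equal $0$ for $z\le\tau/v$, equal $\pi/2$ for $z\ge\sqrt\tau/v$, and be affine in $\log z$ in between. Independently for each $i$, predict 1 at $x_i$ with probability $\sin^2\psi(\hat\delta_i)$.

A prediction different from the Bayes label costs $|\delta_i|$. It can occur only if $|\delta_i|\le\sqrt\tau/v+|\hat\delta_i-\delta_i|$. So the expected excess risk is at most $\sqrt\tau+\tau^2\le\alpha$.

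Two such product laws, with angle vectors $\theta$ and $\theta'$, have Hellinger affinity $\prod_i\cos(\theta_i-\theta'_i)$. Their total variation distance is therefore at most

$$\Big(1-\prod_i\cos^2(\theta_i-\theta_i')\Big)^{1/2}\le\|\theta-\theta'\|_2.$$

A shift moves each $\psi(\delta_i)$ by at most $\pi\eta/\log(1/\tau)$, and $\psi$ has Lipschitz constant $\pi v/(\tau\log(1/\tau))$. As in Lemma 3, the leakage is at most $\pi\sqrt v(\eta+2\tau)/\log(1/\tau)$. ∎

Part (c) shows that the threshold $\Lambda\approx\eta\sqrt v$ in Theorem 1 cannot be improved in terms of $v$ alone.

### 2.4 Ramsey-based Theory

Finite Littlestone dimension is also necessary. For comparison, publishing one raw example has advantage at most $\tanh(\eta/4)$. Equality holds when the two prevalences are symmetric about $1/2$.

**Theorem 3.** If $\operatorname{Ldim}(\mathcal H)=\infty$, then for every $n$, every $\alpha$-accurate learner has

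$$\operatorname{Leak}_\eta(\mathcal A)\ge(1-4\alpha)\tanh(\eta/4).$$

**Proof:** Fix $n$ and the learner. Let $K$ be a large even integer and $M=K^7$. All $o(1)$ terms refer to $K\to\infty$.

*A homogeneous set.* Take $N$ ordered points from (F3). Color each $(n+2)$-subset by a table with one entry for every permutation of the subset and every vector of $n$ labels. The entry is the probability that the learner, trained on the first $n$ points with these labels, predicts 1 at both remaining points. Round each entry down to a multiple of $1/M$.

The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives $K^2M$ points all of whose $(n+2)$-subsets have the same color. Divide them in order into $K$ *cells*, each consisting of $K$ *blocks* of $M$ points. Let $D_0$ be uniform on these points, with label 0 on the first $K/2$ cells and label 1 on the others. This population is realizable.

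*The predictor locates a sampled cell.* Let $S\sim D_0^n$ and $f=\mathcal A(S)$. With probability $1-o(1)$, the examples lie in distinct cells and avoid the first block of every cell. Fix such an $S$. A *gap* is a maximal run of consecutive unsampled points.

By homogeneity, for each gap there is a number $\omega$ such that $\mathbb Ef(x)f(x')\in[\omega,\omega+1/M]$ for all distinct $x,x'$ in that gap. Let $\bar f_I$ be the mean of $f$ on a block $I$. For distinct blocks $I,I'$ in one gap,

$$\mathbb E(\bar f_I-\bar f_{I'})^2\le2(\omega+2/M)-2\omega=4/M.$$

By Chebyshev's inequality and a union bound, all such differences are at most $1/(10K)$, except with probability $400K^6/M=o(1)$.

Let $u_j$ be the mean of $f$ on the first block of cell $j$. Let $J=J(f)$ be the first index $j<K$ maximizing $|u_{j+1}-u_j|$. Suppose cell $j$ is unsampled. Then its mean is within $1/(10K)$ of $u_j$, and if $j<K$ we also have $|u_{j+1}-u_j|\le1/(10K)$.

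With probability at least $1-4\alpha$ over $(S,f)$, we have $L_{D_0}(f)\le1/4$. Pair cell $j$ with cell $j+K/2$. At least $K/2-n$ pairs are unsampled. In one of them the two error rates sum to at most $(K/4)/(K/2-n)\le0.6$, so the two cell means differ by at least $0.4$. Thus some $|u_{j+1}-u_j|$ exceeds $1/(10K)$, and cell $J$ is sampled. Altogether,

$$\Pr(\text{cell }J\text{ is sampled})\ge1-4\alpha-o(1).$$

*A random subgroup.* Let $g\in\{\pm1\}^K$ be uniform subject to $\sum_j g_j=0$, and put $\theta=\tanh(\eta/4)$. Let $D_g$ have density $1+\theta g_j$ on cell $j$ relative to $D_0$. Then $D_g=D_{-g}^{G,\eta}$, where $G$ is the union of the cells with $g_j=1$. The attacker outputs $g_J$.

Let $c_i$ be the cell of the $i$th example. By the symmetry $g\mapsto-g$,

$$\mathbb E_g\operatorname{TV}(P_{D_g},P_{D_{-g}})\ge\mathbb E_g\mathbb E_{f\sim P_{D_g}}g_{J(f)}=\mathbb E_{S\sim D_0^n,\,f}\ \mathbb E_g\Big[g_{J(f)}\prod_{i=1}^n(1+\theta g_{c_i})\Big].$$

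Any $n+1$ distinct coordinates of $g$ converge in law to independent signs. When the $c_i$ are distinct, the inner expectation is therefore $\theta\,\mathbf 1\{J\in\{c_1,\dots,c_n\}\}+o(1)$, uniformly. The other case has probability $o(1)$, and the integrand is bounded by $2^n$. So the right side is at least $(1-4\alpha)\theta-o(1)$. Let $K\to\infty$. ∎

Combining the preceding results gives the main theorem.

**Theorem 4 (Dichotomy).** Let $\operatorname{Leak}^*_\eta(n)$ be the infimum of the leakage over $\alpha$-accurate learners with $n$ samples. For all $n\ge Cv(\alpha^{-8}+\eta^{-4})$,

$$\operatorname{Leak}^*_\eta(n)=\begin{cases}\Theta(\eta/\log n)&\text{if }\operatorname{Ldim}(\mathcal H)<\infty,\\[2pt] \Theta(\eta)&\text{if }\operatorname{Ldim}(\mathcal H)=\infty.\end{cases}$$

The implied constants depend only on $\mathcal H$ and $\alpha$.

**Proof:** The first case follows from Lemma 2 and Theorem 2(a). In the second case, the lower bound is Theorem 3. For the upper bound, minimize the empirical risk on the first $m=\lceil Cv/\alpha^2\rceil$ examples. This learner is $\alpha$-accurate by (F1). An indicator has variance at most $1/4$, so $\mathrm{KL}(D^{G,t}\|D)\le t^2/8$. Pinsker's inequality bounds the leakage by $\eta\sqrt m/4$. ∎

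### 2.5 Expansion-based Theory

Finally, we show that the Gibbs learner (4) is optimal for finite classes in the worst case. We construct a family of populations that forms an expander under shifts. A learner that hides every shift must then behave almost identically on the whole family.

Let $d\ge2$, and let $F=(V_0\subset V_1\subset\dots\subset V_d)$ be a uniformly random complete flag of subspaces of $\mathbb F_2^d$. For $1\le j<d$, let $E_j$ average a function of $F$ over $V_j$ with the other subspaces fixed. These are orthogonal projections, and $E_i,E_j$ commute when $|i-j|\ge2$. Let $E_{\rm o}$ and $E_{\rm e}$ be their products over odd and even $j$.

**Lemma 7.** Every mean-zero function $\phi$ of the flag, with values in a Euclidean space, satisfies

$$\|\phi\|\le162\big(\|\phi-E_{\rm o}\phi\|+\|\phi-E_{\rm e}\phi\|\big)$$

in the $L^2$ norm.

The proof combines Garland's (1973) method with the detectability lemma, as proved by Anshu, Arad and Vidick (2016).

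**Proof:** Let $Q_j=I-E_j$ and $Q=\sum_jQ_j$. Given the other subspaces, $(V_j,V_{j+1})$ is a uniform incident point-line pair of the Fano plane. Its incidence matrix $A$ satisfies $AA^\top=2I+\mathbf 1\mathbf 1^\top$. So mean-zero functions of the point and of the line have correlation at most $\gamma=\sqrt2/3$.

It follows that the nonzero eigenvalues of $Q_j+Q_{j+1}$ are at least $1-\gamma$. Equivalently,

$$Q_jQ_{j+1}+Q_{j+1}Q_j\succeq-\gamma(Q_j+Q_{j+1}).$$

Products of commuting projections are positive semidefinite, so $Q^2\succeq(1-2\gamma)Q\succeq Q/20$. Any two flags are connected by changes of one subspace at a time. The kernel of $Q$ thus consists of constants, and $Q\succeq I/20$ on mean-zero functions.

Put $\phi_1=E_{\rm e}\phi$ and $\phi_{i+2}=E_i\phi_i$ for odd $i$, with the convention $E_d=I$. The last function in this sequence is $\chi=E_{\rm o}E_{\rm e}\phi$. By Pythagoras' theorem,

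$$\sum_{i\text{ odd}}\|Q_i\phi_i\|^2\le\|\phi\|^2-\|\chi\|^2.$$

For odd $j$ we have $Q_j\chi=0$. For even $j$, commutation gives $Q_j\phi_{j-1}=0$ and $\|Q_j\chi\|\le\|Q_j\phi_{j+3}\|$. Since $\phi_{j+3}=\phi_{j-1}-Q_{j-1}\phi_{j-1}-Q_{j+1}\phi_{j+1}$,

$$\|Q_j\chi\|\le\|Q_{j-1}\phi_{j-1}\|+\|Q_{j+1}\phi_{j+1}\|.$$

Squaring and summing gives $\|\chi\|^2/20\le\langle\chi,Q\chi\rangle\le4(\|\phi\|^2-\|\chi\|^2)$. Hence $\|\chi\|^2\le\frac{80}{81}\|\phi\|^2$, and

$$\|\phi\|/162\le\|\phi-\chi\|\le\|\phi-E_{\rm o}\phi\|+\|\phi-E_{\rm e}\phi\|.\qquad∎$$

**Theorem 5.** Let $\mathcal H$ be the class of parities $x\mapsto\langle w,x\rangle$ on $\mathbb F_2^d$, with $d\ge2$. Every $\alpha$-accurate learner has

$$\operatorname{Leak}_\eta(\mathcal A)\ge\frac{c\,\eta\, d}{d+\log n}.$$

In particular, fix $\alpha=1/100$ and $\eta=1$. For $\epsilon$ below an absolute constant, the number of samples necessary and sufficient for leakage $\epsilon$ is $\exp(\Theta(d/\epsilon))$.

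**Proof:** Put $k=\lfloor d/2\rfloor$ and $r=\frac12(100n)^{-1/k}$. For $x\ne0$, let $j_F(x)=\min\{j:x\in V_j\}$. Let $D_{F,w}$ give $x\neq0$ mass proportional to $(r/2)^{j_F(x)}$ and label $\langle w,x\rangle$.

The layer $V_j\setminus V_{j-1}$ has mass proportional to $r^j$. So the nonzero vector of $V_1$ has mass at least $1/2$, and the complement of $V_k$ has mass at most $r^k\le1/(100n)$. Write $P_{F,w}$ for the output law.

*Independent flags give different outputs.* Draw $F,F',w$ independently and uniformly, and let $x'$ be the nonzero vector of $V'_1$. Under $P_{F',w}$, the prediction at $x'$ is correct with probability at least $1-2\alpha\ge0.98$.

Now train on $D_{F,w}$. If all examples lie in $V_k$ and $x'\notin V_k$, then $\langle w,x'\rangle$ is uniform given the sample. These conditions fail with probability at most $0.01+0.5$. So the prediction at $x'$ is correct with probability at most $0.755$. Hence for some fixed $w$,

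$$\mathbb E_{F,F'}\operatorname{TV}(P_{F,w},P_{F',w})\ge1/5.$$

*Some neighboring flags give different outputs.* Let $\phi(F)$ be the vector of square roots of the probabilities in $P_{F,w}$. The standard Hellinger inequalities give

$$\operatorname{TV}(P_{F,w},P_{F',w})^2\le|\phi(F)-\phi(F')|^2\le2\operatorname{TV}(P_{F,w},P_{F',w}).$$

Thus $\|\phi-\mathbb E\phi\|^2\ge1/50$. By Lemma 7, one of $\|\phi-E_{\rm o}\phi\|^2$ and $\|\phi-E_{\rm e}\phi\|^2$ is at least an absolute constant $c_1>0$. Suppose it is the first; the other case is the same.

If $F''$ is obtained by resampling the odd positions of $F$, then $\mathbb E|\phi(F)-\phi(F'')|^2=2\|\phi-E_{\rm o}\phi\|^2$. So some such pair has $\operatorname{TV}(P_{F,w},P_{F'',w})\ge c_1$.

*Neighboring flags differ by two shifts.* The flags $F,F''$ share every second subspace, so $|j_F-j_{F''}|\le1$ everywhere. Therefore $D_{F'',w}$ is obtained from $D_{F,w}$ by two shifts, one on $\{j_{F''}<j_F\}$ and one on $\{j_{F''}>j_F\}$. Each has size $t=\log(2/r)$, and $1\le t\le C(d+\log n)/d$. Lemma 1 gives $2\lceil t/\eta\rceil\operatorname{Leak}_\eta(\mathcal A)\ge c_1$, which proves the inequality.

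Solving for $n$ gives the lower bound on the sample size. Theorem 2(b) gives the matching upper bound. ∎

### 2.6 Discussion on Our Results

**Individuals and populations can be hidden for the same classes, at different prices.** A class is learnable with approximate differential privacy exactly when its Littlestone dimension is finite (Alon et al. 2022). By Theorem 4, the same condition characterizes vanishing property leakage. Yet parities need only $O(d/\epsilon)$ samples under $\epsilon$-differential privacy (Kasiviswanathan et al. 2011), against $\exp(\Theta(d/\epsilon))$ here.

**Tuning SGLD cannot give a general defense with polynomially many samples.** Theorem 1 uses only the accuracy of the learner on the populations it constructs. It applies to every architecture, noise level and step size that achieves this accuracy, and to any attacker who sees at least the final predictions. It does not rule out gains on particular datasets, such as those observed by Wu et al. On the positive side, (4) is a Gibbs law of the kind Langevin methods target, with a logarithmic potential. We do not claim that finitely many SGLD steps attain its guarantee.

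**Scope and open questions.** The proofs of Theorem 2 use only that the input density changes by a factor in $[e^{-\eta},e^\eta]$. They therefore also cover simultaneous changes in many subgroups within this bound. They require the Bayes predictor to lie in $\mathcal H$, and the general learners are not computationally efficient. The worst-case dependence on the Littlestone dimension $d$ lies between $d$ and $d^2\log d$, and we have not closed this gap.

### 2.7 Comparisons with Previous Works

The closest negative result is that of Salem et al. (2023), who construct a differentially private learner that is vulnerable to property inference. Theorems 1, 3 and 5 apply to every accurate learner. The closest positive results protect properties or distributions specified in advance, by resampling (Suri et al. 2023) or by calibrated output noise (Chen and Ohrimenko 2023). Theorem 2 protects all subgroups without being told any of them.

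Several tools are adapted from work on other problems.

- The accuracy test is a variant of the loss test of Suri and Evans (2022). Its analysis follows the pattern of fingerprinting attacks (Dwork et al. 2015), on a long-tailed population with random labels in the spirit of Feldman (2020).
- Definition 2 and Lemma 5 adapt the irreducible classes of Ghazi et al. (2021) and the short hypothesis lists of Lyu (2025).
- Rule (4) is the exponential mechanism (McSherry and Talwar 2007) with a logarithmic score. The square-root saving in Theorem 2(c) is the Hellinger effect used by Raz (2008).
- Ramsey homogenization of learners comes from Alon et al. (2022). Here it is used to locate a sampled cell with a probability that does not decay with $n$.

## 3 Related Work

**Generalization Bounds of SGLD.** Mou et al. (2018) analyze non-convex SGLD through Hellinger stability, and Wu et al. (2021) through Rényi leakage. Harel et al. (2025) give time-independent bounds for continuous Langevin dynamics. These bounds control dependence on the sample. They do not aim to limit dependence on the population.

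**Property Attacks.** Ateniese et al. (2015) introduced attacks on statistics of the training data, and Melis et al. (2019) studied property inference in collaborative learning. Hartmann et al. (2023) identify finite training data as one source of such leakage. Theorem 4 quantifies how slowly this source can disappear in the worst case.

**Indistinguishable Learners.** Replicability and statistical indistinguishability are also equivalent to private learnability (Bun et al. 2023; Kalavasis et al. 2023). Those notions compare two samples from the same population, and their sample costs are polynomially related to that of privacy. Comparing different populations leads to the exponential gap in Theorem 5.

## 4 Conclusion

We characterized the binary hypothesis classes that can be learned while hiding the prevalence of every subgroup. They are exactly the classes of finite Littlestone dimension, and for them the optimal leakage decays as $1/\log n$. For finite classes, Gibbs sampling on the logarithm of the excess risk is optimal in the worst case. With fewer than $\exp(c\eta\sqrt v)$ samples, a comparison of accuracies defeats every accurate learner. A sample-efficient defense must therefore restrict either the protected properties or the populations it handles.
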